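# MEASURING PRODUCER PURITY WITHOUT PURE NODES

Claude

*Autonomous unpublished manuscript*

In the Producer-Consumer Model (PCM) of Chakrabarti (2017), the purity of an account measures how much of its audience is there for its topic. Purity is confounded with the zero of the interest scale, and the known remedy assumes users with extreme interests, such as pure nodes. We determine how far this assumption can be removed in the coupled version of PCM, where each user picks her topic in proportion to her own interests. We take purities that factor into a user term and a topic term. For interior interests with nonsingular covariance, purity is identifiable exactly when the coordinatewise reciprocals of the interest vectors are not collinear. With $N$ users, mean degree $d$, and a measure $\Delta$ of separation from the exceptional case, no estimator of mean purity has worst-case error of smaller order than
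$$\min\{1,\ N^{-1/2}(\Delta^{-1}+\Delta^{-2}d^{-1/2})\}.$$
A polynomial-time estimator attains this rate, given a fixed number of topics, well-conditioned interests, total interests and purities bounded below, and known comparable degrees between a large constant and $\sqrt N$. Without the coupling, the worst-case error is at least of order $1/(\sqrt d\log^2N)$, even when a constant fraction of users are pure.

*Key words and phrases.* Directed networks, identifiability, minimax lower bound, Rasch model.

## 1. Introduction.

A musician on Twitter has some followers who care about music, and others who follow her because she is famous. The Producer-Consumer Model [Chakrabarti (2017)] describes this split by a parameter called purity. That paper uses purity to choose the hashtags that label each topic. It also reports that most fitted purities are near their maximum, and reads this as evidence that producers specialize.

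*Can purity be measured?* Suppose that some sports fans follow our musician. They may have no interest in music, in which case she is impure. They may also have a slight interest in it, in which case she could be perfectly pure. Both explanations can give the same distribution of networks. Chakrabarti (2017, Theorem 4.4 and Corollary 4.5) describes this ambiguity, and removes it by requiring interests of exactly 0 and exactly 1 in every topic. It suffices that each topic have a *pure node*, a user fully interested in that topic and in no other.

The same paper contains a second source of information. To stabilize its fit for accounts with few followers, it proposes that users choose their topics in proportion to their own interests. We call this the *coupled* model. Under it, sports fans with a slight interest in music will occasionally write about music, while those with none never will. Thus, what people write can locate the zero of the scale on which they read. We find when this succeeds, and how accurately.

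1.1. *Our contributions.*

*Identifiability*: For interior interests with nonsingular covariance, and purities of product form, the coupling identifies purity unless the reciprocal interest vectors lie on a line. The exceptions include the Rasch model, where the same network law can describe purities near 0 and near 1.

*Lower bound*: Our main result bounds the error of every estimator of mean purity in terms of a quantity $\Delta$ that vanishes on these exceptions. In particular, uniform consistency requires $\Delta\gg(Nd)^{-1/4}$. This holds even if every producer's topic is revealed.

*Algorithm*: Under the regularity conditions of Section 3, and for known comparable degrees between a large constant and $\sqrt N$, we attain the bound from the adjacency matrix. For fixed $\Delta$, the error is of order $N^{-1/2}$. This includes bounded degrees, where no single user's interests can be estimated consistently.

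*Comparison with pure nodes*: Without the coupling, even linearly many pure nodes guarantee at best a logarithmic rate at bounded degree. We also show that, for a fixed prior, the exact MAP estimate of interests in the uncoupled model is inconsistent in general on sparse networks. Its consistency was left open by Chakrabarti (2017).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. Related work.

Most guarantees for mixed-membership networks [Airoldi et al. (2008)] rely on pure nodes. Examples are Mao, Sarkar and Chakrabarti (2021), Jin, Ke and Luo (2024), and, for directed networks, Qing and Wang (2021). Jin and Ke (2017) prove a lower bound of order $d^{-1/2}$ for the memberships. Noskov and Panov (2023) improve estimates of global parameters by averaging over many pure nodes, in dense networks and under further conditions. When other nodes may be nearly pure, the problem resembles estimating the smallest of many Gaussian means. There, Carpentier et al. (2021) show that the rate is logarithmic even if half of the means attain the minimum.

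Pure nodes can be replaced by a Dirichlet law [Anandkumar et al. (2014)] or by sufficiently scattered memberships [Huang and Fu (2019)]. Both require the memberships to extend to the boundary of the simplex. Our conditions allow all interest vectors to lie in a small interior ball. The closest idea is semi-supervised vertex hunting [Jiang and Ke (2025)], where the membership vectors of some nodes are supplied up to an unknown distortion. In our setting no memberships are supplied. Each user makes one hidden draw from her vector, and it is seen only through her followers. We know of no earlier identifiability criterion or rate for the coupled model.

Our tools come from several places. Grothendieck's inequality was applied to sparse networks by Guédon and Vershynin (2016), and third moments to overlapping communities by Anandkumar et al. (2014). Repeated measurements were used for polynomial errors-in-variables models by Hausman et al. (1991). Small $\Delta$ is a form of the weak-instrument problem [Staiger and Stock (1997)].

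## 3. Modeling production and consumption together.

There are $N$ users and $K\ge2$ topics. Each user both produces and consumes.

3.1. *Model specification.*

*Interests*: User $u$ has a vector $\theta_u\in[0,1]^K$ with $0<\|\theta_u\|_1\le\tau$, where $\tau>1$. Put
$$\rho_t=\frac1N\sum_u\theta_{ut},\qquad r_t(u)=\frac{\theta_{ut}}{\rho_t}-1.$$

*Followers*: A producer $v$ with topic $t_v=t$ makes $n_v\ge1$ independent draws from
$$\eta_v(u)=\frac{1+\beta_{vt}\,r_t(u)}N,\qquad 0<\beta_{vt}<1.\tag{3.1}$$
We observe $A_{uv}=1$ if $u$ is drawn at least once, and $A_{uv}=0$ otherwise. Producers act independently. We call the $n_v$ degrees, treat them as known, and write $d$ for their mean.

*Purity*: Each draw is proportional to interest with probability $\beta_{vt}$, and is uniform otherwise. We call $\beta_{vt}$ the purity. Chakrabarti (2017) uses a parameter $\alpha_v$, with
$$N\eta_v(u)=1+\alpha_v\frac{\theta_{ut}-\rho_t}{1-\rho_t},\qquad\text{that is,}\qquad\beta_{vt}=\alpha_v\frac{\rho_t}{1-\rho_t}.\tag{3.2}$$
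Thus $\beta_{vt}$ is the ratio $\alpha_v/\alpha_{\max}$ plotted in Figure 4(c) of that paper. We allow any product $\beta_{vt}=w_v\sigma_t$, which includes (3.2).

*Topics*: In the *uncoupled* model, the $t_v$ are free parameters. In the *coupled* model [Chakrabarti (2017), equation (4.3)], they are independent, with
$$P(t_v=t)=\pi_{vt}=\theta_{vt}/\|\theta_v\|_1.$$
Our target is the mean purity $\bar\beta=N^{-1}\sum_vE\beta_{v,t_v}$.

*Spread*: Write $\circ$ for the coordinatewise product, $|\cdot|$ for the Euclidean norm, and $x\wedge y=(x_sy_t-x_ty_s)_{s<t}$. For $z=(a,b)\in\mathbb R^K\times\mathbb R^K$, define
$$F_z(\theta)=\theta\wedge(a\circ\theta+b),\qquad Q(z)=\frac1N\sum_u|F_z(\theta_u)|^2.$$
The quadratic form $Q$ measures how much rescaling and shifting the topics would turn the interest vectors. It vanishes at the identity map $z=(\mathbf 1,0)$. The *spread* $\Delta(\theta)$ is the square root of its second smallest eigenvalue.

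*Regularity*: Fix a constant $c_0>0$, small enough in terms of $K$ and $\tau$. For $0<\Delta\le c_0$, let $\mathcal P(\Delta)$ be the set of coupled settings satisfying:

- (A1) $\|\theta_u\|_1\ge c_0$ and $\beta_{vt}\ge c_0$ for all $u,v,t$;
- (A2) the empirical covariance matrix of the $\theta_u$ has all eigenvalues at least $c_0$;
- (A3) $\Delta(\theta)\ge\Delta$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K$, $\tau$ and $c_0$.

## 4. Analysis and inference.

*Identifiability.* Following Chakrabarti (2017), we compare settings through their follower distributions. Two coupled settings are *equivalent* if, for every $v$, the random vector $\eta_v$ has the same law in both. They then give the same law of $A$.

THEOREM 4.1 (Identifiability). *Consider coupled settings whose interest vectors have nonsingular covariance.*

(a) *If $\Delta(\theta)>0$, then after relabeling topics, every equivalent setting has the same interests up to one common factor, and the same $\beta_{vt}$ whenever $\pi_{vt}>0$.*

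(b) *Suppose that $0<\theta_{ut}<1$ and $\|\theta_u\|_1<\tau$ for all $u,t$. Then $\Delta(\theta)=0$ if and only if the vectors $(1/\theta_{u1},\dots,1/\theta_{uK})$ lie on a line. In that case, there is an equivalent setting in which every purity is different.*

For an example, let the log-odds of interest be a topic effect minus a user effect, as in Rasch (1960). Then $\theta_{ut}=s_t/(s_t+\ell_u)$. Replace the interests by
$$\theta'_{ut}=\theta_{ut}+\delta s_t(1-\theta_{ut})=(1+\delta\ell_u)\theta_{ut}.\tag{4.1}$$
The first expression multiplies $1-\theta_{ut}$ by a factor depending only on $t$. Hence the follower distributions (3.2) are unchanged, with the same $\alpha_v$. The second expression shows that $\pi_{ut}$ is unchanged. However, every $\rho_t$ has grown, and so has every purity.

The change can be extreme. Take $\alpha_v=2K$, all $s_t$ near 1, all $\ell_u$ large, and $\delta$ just below $1/(2K+1)$. Then all purities move from near 0 to near 1.

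*The lower bound.* Settings near this example are identifiable, but hard to distinguish. Define
$$\psi=\min\left\{1,\ \frac1{\sqrt N}\left(\frac1\Delta+\frac1{\Delta^2\sqrt d}\right)\right\}.$$

THEOREM 4.2 (Lower bound). *For all $N\ge C$, all degree sequences and all $0<\Delta\le c_0$,*
$$\inf_{\hat\beta}\ \sup_{\mathcal P(\Delta)}P\big(|\hat\beta-\bar\beta|\ge c\psi\big)\ge\frac14.$$
*This remains true if the estimator sees all topics and all draws, and knows that (3.2) holds with $\alpha_v=1$ for every $v$.*

The two terms have a simple explanation. Suppose that users deviate from the Rasch model by about $\Delta$. Then the first map in (4.1) changes their topic probabilities by about $\delta\Delta$, so each user carries information of order at most $\delta^2\Delta^2$. The sign of this change depends on the sign of her deviation, which must be learned from the accounts she follows. This reduces the information by a further factor $\min(1,d\Delta^2)$.

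*The estimator.* We measure each user twice. Her followers give a noisy view of her topic, and the accounts she follows give a noisy affine image of her interests. We then find the affine correction that makes the two parallel on average.

For functions $f_1,\dots,f_j$ on users, let
$$M_v(f_1,\dots,f_j)=\frac1{(n_v)_j}\sum_{u_1,\dots,u_j\text{ distinct}}\ \prod_{i=1}^jA_{u_iv}f_i(u_i),$$
where $(n)_j=n(n-1)\cdots(n-j+1)$. Products of vectors are tensor products. For a matrix $Z$, let
$$\|Z\|_*=N^{-2}\max\sum_{u,v}Z_{uv}\,x_u\cdot y_v,$$
the maximum being over unit vectors $x_u,y_v$ of any dimension. Let $C_1$ be a sufficiently large constant.

**Algorithm 1** Estimating mean purity

1. Assign users independently and uniformly to groups $V_1,\dots,V_6$.
2. For $v\in V_1$ and all $u$, set $\hat P_{uv}=NA_{uv}/n_v$. Minimize $\|\hat P-\tilde P\|_*$ over matrices $\tilde P$ with entries in $[0,1/c_0]$. Center the columns of $\tilde P$, and let $f=(f_1,\dots,f_K)$ be its top $K$ left singular vectors, each scaled to length $\sqrt N$.
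3. Take an $N^{-1/2}$-net of the $K\times K$ matrices with singular values in $[1/C_1,C_1]$. Choose $\hat H$ in the net whose columns make $\sum_t\hat H_t^{\otimes3}$ closest to $\frac6N\sum_{v\in V_2}M_v(f,f,f)$. Set $g=\hat H^{-1}f$.
4. Set $Y_v=M_v(g)$ for $v\in V_6$. For $i=3,4,5$ and all $u$, set
$$X^i_u=6\sum_{v\in V_i}\frac{A_{uv}}{(n_v)_2}\sum_{u'\ne u}A_{u'v}\,g(u').$$
5. Let $\Pi$ project functions on users orthogonally onto the span of $1$, $X^3_{\cdot s}$ and $X^3_{\cdot s}X^4_{\cdot t}$ for $s,t\le K$. Put
$$R_z(u)=6\,I\{u\in V_6\}\ Y_u\wedge(a\circ X^5_u+b).$$
Let $\hat z=(\hat a,\hat b)$ minimize the sum of squares of $\Pi R_z$, with $\Pi$ applied to each coordinate, subject to $\sum_ta_t=K$, $a_t\ge1/C_1$ and $|b|\le C_1$.
6. With $m_t=\frac6N\sum_{v\in V_6}M_v(g_t)$ and $m'_t=\frac6N\sum_{v\in V_6}M_v(g_t,g_t)$, return
$$\hat\beta=\sum_t m_t\,(m_t+\hat b_t/\hat a_t)/m'_t.$$

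For fixed $K$, this takes polynomial time. It uses a semidefinite program, a singular value decomposition, a search over a net of polynomial size, and a convex quadratic program. It does not use $\Delta$.

THEOREM 4.3 (Matching upper bound). *There is a constant $d_0$ with the following property. Suppose that $d\ge d_0$ and $c_0d\le n_v\le\sqrt N$ for all $v$. For every $\nu>0$ there is $C_\nu$, depending only on $\nu,K,\tau,c_0$, such that for $N\ge C_\nu$ and $0<\Delta\le c_0$, Algorithm 1 satisfies*
$$\sup_{\mathcal P(\Delta)}P\big(|\hat\beta-\bar\beta|>C_\nu\psi\big)\le\nu.$$

For these degrees, $\psi$ is therefore the minimax rate. Mean purity can be estimated uniformly consistently if and only if $\Delta^4Nd\to\infty$. The restriction $n_v\le\sqrt N$ is already implied by the condition of Proposition 3.1 in Chakrabarti (2017).

REMARK 1. If also $d\ge C\log N$, then Theorem 4.3 holds for arbitrary $\beta_{vt}\in[c_0,1)$, without the product form. One replaces $Y_u$ in step 5 by the indicator vector of its largest coordinate.

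4.1. *Comparison with pure nodes.* The next benchmark adapts the moment-matching method used by Carpentier et al. (2021).

PROPOSITION 4.4. *Consider uncoupled settings satisfying* (A1)–(A3) *with $\Delta=c_0$, in which each topic has at least $c_0N$ producers and $c_0N$ pure nodes. For large $N$ and any degree sequence, every estimator of $\bar\beta$ errs by at least $c/(\sqrt d\log^2N)$, with probability at least $1/4$, in some such setting.*

Hence, at a large fixed degree and fixed spread, accuracy $\epsilon$ takes order $\epsilon^{-2}$ users with the coupling. With pure nodes in its place, it takes a number at least exponential in $\epsilon^{-1/2}$.

Pure nodes also fail to make the MAP estimate consistent. The objective of Chakrabarti (2017, equation (3.8)) is
$$\sum_{u,v}A_{uv}\log\eta_v(u)-\lambda\sum_u(\|\theta_u\|_1-1)_+.\tag{4.2}$$

PROPOSITION 4.5. *Take any network with $\mathcal E$ edges, and any $\lambda>0$. Maximize (4.2) over uncoupled settings in which every topic has a user with interest 0 and a user with interest 1. Every maximizer satisfies*
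$$\sum_u(\|\hat\theta_u\|_1-1)_+\le K+\sqrt{\tau K\mathcal E/\lambda}.$$
*The same holds if every topic is required to have a pure node.*

For fixed $K,\tau,\lambda$ and $\mathcal E=o(N^2)$, the right side is $o(N)$. If a fixed fraction of users have true total interest at least $1+c$, the average $\ell_1$ error of $\hat\theta$ therefore stays bounded away from zero. This concerns the exact maximizer, which the alternating algorithm of that paper need not find.

## 5. Conclusions.

Coupling production to consumption replaces the pure-node assumption by a condition on the spread of interests. Under our regularity conditions, it gives the parametric rate for mean purity at a large constant degree. Theorems 4.2 and 4.3 show how this rate deteriorates as interests approach the exceptional configurations.

The results have limits. The coupling is a modeling assumption, and we have not studied its misspecification. We do not track the dependence on $K$, optimize $d_0$, or cover degree sequences with many $n_v$ far below the mean in the upper bound. We also leave open whether maximizing the coupled likelihood attains the rate $\psi$.

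## SUPPLEMENTARY MATERIAL

### A.1. Proof of Theorem 4.1.

The vector $N\eta_v-1$ equals $\beta_{vt}r_t$ with probability $\pi_{vt}$. The $r_t$ are linearly independent, and each topic has positive probability for some $v$. So the laws of the $\eta_v$ determine the $K$ rays through the $r_t$.

After relabeling, an equivalent setting therefore has $\theta'_u=a\circ\theta_u+b$ with all $a_t>0$. For such a map, $r'_t=r_t\,a_t\rho_t/(a_t\rho_t+b_t)$. Equivalence then holds exactly when
$$\theta'_u\text{ is parallel to }\theta_u\text{ for all }u,\qquad \beta'_{vt}=\beta_{vt}\Big(1+\frac{b_t}{a_t\rho_t}\Big)\text{ whenever }\pi_{vt}>0.\tag{A.1}$$
The first condition says $Q(a,b)=0$. If $\Delta(\theta)>0$, it forces $a$ to be constant and $b=0$. This proves (a).

For (b), suppose $Q(a,b)=0$ for some $(a,b)$ that is not a multiple of $(\mathbf1,0)$. Then $a\circ\theta_u+b=\ell_u\theta_u$ for some numbers $\ell_u$, so
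$$b_t=(\ell_u-a_t)\theta_{ut}\quad\text{for all }u,t.$$
If some $b_t=0$, then $\ell_u$ is a constant $\ell$. No coordinate of $\theta_u$ is constant in $u$, so $a=\ell\mathbf1$ and $b=0$, a contradiction. Hence all $b_t\ne0$, and the vectors with coordinates $1/\theta_{ut}=(\ell_u-a_t)/b_t$ lie on a line.

Conversely, suppose $1/\theta_{ut}=x_t+\ell_uy_t$. Every $y_t$ is nonzero, again because no coordinate is constant. Then $a_t=-x_t/y_t$ and $b_t=1/y_t$ give $Q(a,b)=0$.

Finally, for small $\delta\neq0$, the interests $\theta_u+\delta(a\circ\theta_u+b)$ are feasible and parallel to $\theta_u$. Define the purities by (A.1), applied to the pair $(\mathbf 1+\delta a,\delta b)$. They remain feasible and of product form. All of them change, since all $b_t\ne0$. ∎

### A.2. Proof of Theorem 4.2.

Constants in this proof depend only on $K$.

*Construction.* For $j=0,\dots,K$, let $\ell_j=4K^2+j$ and $p^j_t=t/(t+\ell_j)$. Then $\|p^j\|_1\le1/4$.

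These $K+1$ vectors are affinely independent. Indeed, suppose $y_0+\sum_ty_t\,t/(t+\ell)$ vanishes at every $\ell_j$. Clearing denominators gives a polynomial of degree at most $K$ with $K+1$ roots. So the function is identically zero, and its distinct poles force all $y_t=0$.

Group the users into pairs. Distribute labels $(j,k)\in\{0,\dots,K\}\times\{1,\dots,K\}$ among the pairs as evenly as possible. Give each pair an independent uniform sign $\varsigma$, and give its members the vectors
$$p^j+\varsigma he_k\qquad\text{and}\qquad p^j-\varsigma he_k.$$
A leftover user gets $p^0$. Under hypothesis $H_\delta$, the interests are the images of these vectors under
$$S_\delta(\theta)_t=\theta_t+\delta t(1-\theta_t),$$
and (3.2) holds with $\alpha_v=1$. We compare $H_0$ with $H_\delta$, for $0<h,\delta\le c_1$ with $c_1$ small.

*The settings are admissible.* All interests are at least $c$, and $\|\theta_u\|_1\le1/3$. Hence the purities $\rho_t/(1-\rho_t)$ lie in $[c,1/2]$. Affine independence and continuity give (A2).

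Next,
$$F_z(\theta)_{st}=(a_t-a_s)\theta_s\theta_t+b_t\theta_s-b_s\theta_t$$
is affine in each coordinate of $\theta$ separately. The members of a pair labeled $(0,k)$ have interests $p\pm h'e_k$, where $p=S_\delta(p^0)$ and $h'=(1-\delta k)h\ge h/2$. Their average value of $|F_z|^2$ is $|F_z(p)|^2+h'^2|\partial_kF_z(p)|^2$. Therefore
$$Q(z)\ge ch^2\Big(|F_z(p)|^2+\sum_k|\partial_kF_z(p)|^2\Big).$$
If the bracket vanishes, the identity
$$(\theta_s\partial_s+\theta_t\partial_t-1)F_z(\theta)_{st}=(a_t-a_s)\theta_s\theta_t$$
shows that $a$ is constant. The derivatives then give $b=0$. By compactness, the bracket is at least $c$ for all unit $z\perp(\mathbf1,0)$ and all $\delta\in[0,c_1]$. Thus $\Delta(\theta)\ge c_2h$.

Take $h=\Delta/c_2$. For small $c_0$, we have $h\le c_1$, and every setting in either hypothesis lies in $\mathcal P(\Delta)$.

*The targets are separated.* Flipping a sign exchanges the interests within a pair, so $\rho_t$ and $\bar\beta$ do not depend on the signs. The map $S_\delta$ multiplies $1-\rho_t$ by $1-\delta t$, which raises $\rho_t/(1-\rho_t)$ by at least $\delta$.

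Each $\pi_{vt}$ is smooth in $(\delta,h)$, and by (4.1) it does not depend on $\delta$ when $h=0$. So it changes by $O(\delta h)$. Hence $\bar\beta$ rises by at least $\delta-C\delta h\ge\delta/2$.

*The laws are close.* Given the signs and topics, the draws have the same law for every $\delta$, because $S_\delta$ preserves $(\theta_{ut}-\rho_t)/(1-\rho_t)$. We average over the signs and reveal the data in three stages, using the chain rule for Kullback–Leibler divergence.

First, reveal all topics. Fix a pair and two topics for its members. Their probability is $G(\delta,\varsigma h)$, where $G$ is smooth and bounded below, and $\partial_\delta G(\delta,0)=0$. Let $G_+$ and $G_-$ be the even and odd parts of $G$ in $h$. The marginal probability is $G_+$. Its derivative $\partial_\delta G_+$ is even in $h$ and vanishes at $h=0$, so it is $O(h^2)$. Pairs are independent, so this stage contributes at most $CN\delta^2h^4$.

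Given the topics, the signs are independent, with means $\mu_\delta=G_-/G_+$. This function is smooth and odd in $h$. Hence
$$|\mu_\delta|\le1/2,\qquad|\mu_\delta-\mu_0|\le C\delta h.$$

Second, reveal the pair (or leftover user) in which each draw falls. Given the topics, these probabilities depend on neither $\delta$ nor the signs. This stage contributes nothing, and leaves the conditional law of the signs unchanged.

Third, reveal the member chosen by each draw. These choices are conditionally independent across pairs. For a pair receiving $S$ draws, their law is
$$\tfrac12(1+\mu_\delta)\Lambda_++\tfrac12(1-\mu_\delta)\Lambda_-,$$
where $\Lambda_\pm$ are products of $S$ Bernoulli laws with parameters $1/2+O(h)$, independent of $\delta$. The divergence is at most the $\chi^2$ distance, which is at most
$$(\mu_\delta-\mu_0)^2\sum\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_++\Lambda_-}\le C\delta^2h^2\sum\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le C\delta^2h^2\min(1,Sh^2).$$
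The last step uses subadditivity of squared Hellinger distance over products.

There are $Nd$ draws, and $d\ge1$. So the total divergence is at most
$$CN\delta^2h^2\min(1,dh^2).$$
This is at most $1/2$ for $\delta=c\psi$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every test therefore errs with probability at least $1/4$ under one hypothesis. An estimate within less than $\delta/4$ of $\bar\beta$ identifies the hypothesis, and the theorem follows. ∎

### A.3. Proof of Theorem 4.3.

Put $\varepsilon=N^{-1/2}$. For scalar or vector functions on users, write $\langle f,g\rangle=N^{-1}\sum_uf(u)\cdot g(u)$, with norm $\|\cdot\|$. All $O_P$ bounds are uniform over the settings and degrees in the theorem.

By (A2), $\rho_t\ge c_0$. So the $r_t$ are bounded, their Gram matrix is at least $c_0I$, and $N\eta_v\le1/c_0$. Normalize $\sigma_1=1$, so that $w_v,\sigma_t\in[c,C]$. For $j=1,2,3$, define
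$$\gamma^{(j)}_t=\frac1N\sum_v\pi_{vt}\beta_{vt}^j\in[c,1].$$
Then $\bar\beta=\sum_t\gamma_t^{(1)}$. Replacing $\frac1N\sum_v$ by $\frac6N\sum_{v\in V_i}$ changes these quantities by $O_P(\varepsilon)$. Given the groups, the columns of $A$ are independent. We use two elementary facts.

*Removing duplicates.* For $j\le3$ distinct users,
$$P(A_{u_1v}=\dots=A_{u_jv}=1\mid t_v)=(1+O(\varepsilon))\,(n_v)_j\prod_i\eta_v(u_i).\tag{A.2}$$
The upper bound is a union bound. The lower bound is the probability that each is drawn exactly once, together with $n_v/N\le\varepsilon$. For bounded functions of mean zero, it follows that $M_v$ is bounded and
$$E[M_v(f_1,\dots,f_j)\mid t_v=t]=\beta_{vt}^j\prod_i\langle f_i,r_t\rangle+O(\varepsilon).\tag{A.3}$$

*Projecting noise.* Let $\zeta$ be a centered random function on users whose $N\times N$ covariance matrix $\Sigma$ has norm at most $C$. Let $\Pi'$ project onto a subspace of bounded dimension, independent of $\zeta$. Then
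$$E\|\Pi'\zeta\|^2=N^{-1}E\operatorname{tr}(\Pi'\Sigma)\le C\varepsilon^2.\tag{A.4}$$

*Finding the topic space (step 2).* Let $P_{uv}=N\eta_v(u)$ for $v\in V_1$. Define $\|Z\|_\square=N^{-2}\max x^TZy$ over sign vectors $x,y$. Grothendieck's inequality gives $\|Z\|_\square\le\|Z\|_*\le2\|Z\|_\square$ [see Alon and Naor (2006)].

Given the topics, $E\hat P=P+O(\varepsilon)$ entrywise. Changing one draw of $v$ changes $N^{-2}x^T\hat Py$ by at most $2/(Nn_v)$. McDiarmid's inequality bounds the probability of a deviation $s$ by $2\exp(-c_0Nds^2/2)$. A union bound over at most $4^N$ choices of $(x,y)$ gives $\|\hat P-P\|_\square\le Cd^{-1/2}$ with probability tending to one.

Since $P$ is feasible in step 2, $Z=\tilde P-P$ has bounded entries and $\|Z\|_\square\le Cd^{-1/2}$. Therefore
$$\|Z\|_{\rm op}^4\le\sum_{u,v}Z_{uv}\sum_{u',v'}Z_{u'v}Z_{u'v'}Z_{uv'}\le CN^4d^{-1/2}.$$

With probability tending to one, each topic is chosen by at least $cN$ producers in $V_1$. The centered columns of $P$ are $\beta_{v,t_v}r_{t_v}$, so their matrix has $K$th singular value at least $cN$. For large $d_0$, the same holds for the centered $\tilde P$.

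The $f_j$ thus have mean zero. They are bounded, by the singular vector equation and the bounded entries of $\tilde P$. For a unit vector $y$, the function $\phi=y\cdot f$ satisfies $|\phi^T\tilde P|\ge cN^{3/2}$, and hence $|\phi^TP|\ge cN^{3/2}/2$. Since $(\phi^TP)_v=N\beta_{v,t_v}\langle\phi,r_{t_v}\rangle$, the matrix with columns $\langle f,r_t\rangle$ has singular values in $[c,C]$. We work on this event from now on.

*Separating the topics (step 3).* Put $\kappa_t=(\gamma_t^{(3)})^{-1/3}$ and $H_t=\langle f,r_t\rangle/\kappa_t$. By (A.3) and Chebyshev's inequality, the empirical tensor is $\sum_tH_t^{\otimes3}+O_P(\varepsilon)$.

For an invertible real matrix $H$, the tensor $\sum_tH_t^{\otimes3}$ determines its $K$ columns up to order [Kruskal (1977)]. This map also has injective derivative. By a change of basis, it suffices to check this at $H=I$. There, the derivative in direction $W$ has $(t,t,s)$ entry $W_{st}$ for $s\ne t$, and $3W_{tt}$ for $s=t$.

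On the compact set in step 3, the inverse is therefore Lipschitz, up to column order. Otherwise, a sequence of violating pairs would have a common limit after reordering, contradicting injectivity of the derivative there.

The remaining steps are invariant under reordering, so we may assume $\hat H=H+O_P(\varepsilon)$. Then $g$ is bounded, has mean zero, and
$$\langle g,r_t\rangle=\kappa_te_t+O_P(\varepsilon).\tag{A.5}$$

*The two measurements (step 4).* Condition on the groups and on $g$. The arrays $X^3,X^4,X^5,Y$ are then independent. Define the nonrandom quantities
$$\vartheta_u=\kappa\circ\sigma\circ\theta_u,\qquad\omega_u=\frac{w_u}{\|\theta_u\|_1}\in[c,C],\qquad x_{ut}=\kappa_t\big(\gamma_t^{(1)}+\gamma^{(2)}_tr_t(u)\big).$$
By (A.2), (A.3) and (A.5), the conditional means satisfy, uniformly in $u$,
$$EY_u=\omega_u\vartheta_u+O_P(\varepsilon),\qquad EX^i_u=x_u+O_P(\varepsilon).\tag{A.6}$$

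The $Y_u$ are independent and bounded. The summand of $X_u^i$ indexed by $v$ has norm at most $CA_{uv}/n_v$. So (A.2) gives
$$\operatorname{Var}(X^i_{ut})\le C/d,\qquad|\operatorname{Cov}(X^i_{ut},X^i_{u't})|\le C/N\quad(u\ne u').$$

If two independent arrays have means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$, their entrywise product has covariance
$$\Sigma_{uu'}\Sigma'_{uu'}+\Sigma_{uu'}\mu'_u\mu'_{u'}+\Sigma'_{uu'}\mu_u\mu_{u'}.$$
Hence all the products in step 5 have bounded variances and off-diagonal covariances $O(1/N)$. After centering, they satisfy the hypothesis of (A.4). Also, $X^3_{us}X^4_{ut}$ has variance at most $C/d$.

*Locating zero interest (step 5).* Each $x_{ut}$ is an affine function of $\theta_{ut}$ with slope in $[c,C]$. So there is a feasible $z^*=(a^*,b^*)$ for which $a^*\circ x_u+b^*$ is a fixed multiple of $\vartheta_u$. It satisfies
$$b^*_t/a^*_t=\kappa_t(\gamma_t^{(2)}-\gamma_t^{(1)}).\tag{A.7}$$
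Define
$$q_z(u)=\vartheta_u\wedge(a\circ x_u+b),\qquad\bar q_z(u)=6\,I\{u\in V_6\}\,\omega_uq_z(u).$$
These are linear in $z$ and vanish at $z^*$. Put $D=\hat z-z^*$, and note that $|D|\le C$. Each stochastic bound below is proved for a basis of values of $z$. By linearity it holds for all $z$ simultaneously, including $z=D$.

By (A.6), $R_z-\bar q_z$ is a bias of size $|z|O_P(\varepsilon)$ plus centered noise. The noise is conditionally independent of $\Pi$. So (A.4) gives $\|\Pi(R_z-\bar q_z)\|\le|z|O_P(\varepsilon)$. Since $\|\Pi R_{\hat z}\|\le\|\Pi R_{z^*}\|$,
$$\|\Pi\bar q_D\|=O_P(\varepsilon).\tag{A.8}$$

Each coordinate of $q_z(u)$ is a polynomial of degree at most two in $x_u$, whose coefficients are bounded linear functions of $z$. Replace its linear monomials $x_{us}$ by $X^3_{us}$, and its quadratic monomials $x_{us}x_{ut}$ by $X^3_{us}X^4_{ut}$. The result $\hat q_z$ lies in the range of $\Pi$. We have
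$$\begin{aligned}\|\hat q_z-q_z\|&\le|z|\,O_P(d^{-1/2}),\\ |\langle\hat q_z-q_z,\bar q_z\rangle|&\le|z|\,\|q_z\|\,O_P(\varepsilon),\\ |\langle q_z,\bar q_z-\omega q_z\rangle|&\le|z|\,\|q_z\|\,O_P(\varepsilon).\end{aligned}$$
The first line follows from (A.6) and the variance bounds. The second uses (A.6) and (A.4), projecting onto the span of the coordinates of all the $\bar q_z$. That span is fixed given the groups, and $\|\bar q_z\|\le C\|q_z\|$. The third uses (A.4) over the random assignment to groups, projecting onto the nonrandom span of the coordinates of all the $q_z$.

Now $\langle\hat q_D,\bar q_D\rangle=\langle\hat q_D,\Pi\bar q_D\rangle$. The left side is at least $c\|q_D\|^2-\|q_D\|O_P(\varepsilon)$. Bounding the right side by (A.8) yields
$$\|q_D\|^2\le O_P(\varepsilon)\big(\|q_D\|+|D|d^{-1/2}\big).\tag{A.9}$$

It remains to use the spread. Write $a\circ x_u+b=\kappa\circ\sigma\circ(a'\circ\theta_u+b')$. The linear map $z\mapsto z'$ and its inverse are bounded, and it sends $z^*$ to a multiple of $(\mathbf1,0)$. The coordinates of $q_z(u)$ are those of $F_{z'}(\theta_u)$ times factors in $[c,C]$. Thus (A3) gives
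$$\|q_D\|\ge c\Delta\operatorname{dist}(D,\mathbb Rz^*)\ge c\Delta|D|.$$
The last inequality holds because the $a$-coordinates of $D$ sum to zero, while those of the bounded vector $z^*$ sum to $K$.

Substituting in (A.9) gives $\|q_D\|\le O_P(\varepsilon)(1+\Delta^{-1}d^{-1/2})$. Together with $|D|\le C$, this shows that $|D|=O_P(\psi)$.

*The estimate (step 6).* By (A.3) and (A.5),
$$m_t=\kappa_t\gamma_t^{(1)}+O_P(\varepsilon),\qquad m'_t=\kappa_t^2\gamma_t^{(2)}+O_P(\varepsilon).$$
By (A.7), $m_t+\hat b_t/\hat a_t=\kappa_t\gamma_t^{(2)}+O_P(\psi)$. Since $\varepsilon\le\psi$, the $t$th term of $\hat\beta$ is $\gamma_t^{(1)}+O_P(\psi)$. ∎

*Proof of Remark 1.* The product form entered only through the first part of (A.6). Given $t_u=t$, the mean of $Y_u$ is $\beta_{ut}\kappa_te_t+O_P(\varepsilon)$. By McDiarmid's inequality, its largest coordinate is the $t$th except with probability $Ce^{-cd}\le\varepsilon$. The indicator vector therefore has mean $\theta_u/\|\theta_u\|_1+O(\varepsilon)$. The proof now applies with $\vartheta_u=\theta_u$ and $\omega_u=1/\|\theta_u\|_1$, omitting the factor $\kappa\circ\sigma$ in the definition of $z'$. ∎

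### A.4. Proof of Proposition 4.4.

Let $k=\lceil\log N\rceil$, $y_0=1$ and $y_1=1+k^{-2}$. Let $L_j$ be the value at $y_1$ of the $j$th Lagrange polynomial for the nodes $\cos(j\pi/k)$, $j=0,\dots,k$. The $L_j$ alternate in sign, sum to 1, and satisfy $L_0\ge1$. Interpolating the Chebyshev polynomial $T_k$ gives
$$\sum_j|L_j|=T_k(y_1)\le\cosh\sqrt2<3.$$

Form a measure from the positive weights $L_j$ at their nodes. Form a second from the absolute values of the negative weights, together with a unit mass at $y_1$. Both have the same total mass, which is below 2. After normalization, we obtain laws $\mu_0,\mu_1$ on $[-1,2]$ with the same first $k$ moments. The largest point of $\mu_i$ is $y_i$, and it has mass at least $1/2$.

Distribute topics evenly among producers, and put $h=c_1/\sqrt d$ with $c_1$ small. Under hypothesis $i$, producers of topic 1 have purity $b_i=1/2+hy_i$. All others have purity $1/2$.

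Pair the users, and divide the pairs evenly into $K$ classes. Users in class 1, and any leftover user, have interests $p=(\frac12,\frac1{2K},\dots,\frac1{2K})$. For each pair in class $t\ge2$, draw $Z\sim\mu_i$ independently and put $\xi=1/2+hZ$. Its members have interests
$$\tfrac12(1+\xi/b_i)e_1\qquad\text{and}\qquad\tfrac12(1-\xi/b_i)e_1+e_t.$$

Every vector is within $Ch$ of one of the affinely independent points $e_1,\dots,e_K,p$. This gives the bound $\tau$, (A1) and (A2). With probability tending to one, each of these points is attained exactly by $cN$ users. This supplies the pure nodes. It also gives (A3), since $F_z(e_t)=e_t\wedge b=0$ for all $t$ forces $b=0$, and $F_z(p)=0$ then forces $a$ to be constant.

Here $\rho_1=1/2$, so a draw for topic 1 selects the members of such a pair with probabilities $(1\pm\xi)/N$. Only these choices within pairs depend on the hypothesis. Given $S$ such draws, they are signs $s_1,\dots,s_S$ with mean $\xi$. Their likelihood ratio against mean $1/2$ is $\prod_l(1+hZ\varphi(s_l))$, where $\varphi(s)=s/(1+s/2)$ has mean 0 and variance $4/3$.

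Expand this product and use orthogonality. The squared $L^1$ distance between the two mixtures is at most
$$4\sum_{j>k}\binom Sj(16h^2/3)^j.$$
Since $E\binom Sj\le(2d)^j/j!$, its expectation is at most $4/k!=o(N^{-2})$. Summing the distances over pairs, the total variation distance tends to zero. The mean purities differ by at least $ch/k^2$, so the testing argument of A.2 completes the proof. ∎

### A.5. Proof of Proposition 4.5.

At a maximizer, let $N_t=\sum_u\hat\theta_{ut}$, and let $\mathcal E_t$ count the edges into producers of topic $t$. Call $t$ *large* if $N_t>\sqrt{\tau\mathcal E_t/\lambda}$.

For each large topic, keep one interest equal to 1, choosing a pure node if required. Divide all other interests in that topic by $\tau$. Keep every producer's topic and purity $\beta$, adjusting $\alpha_v$ by (3.2). The new setting is feasible.

The new total for a large topic is at most $N_t/\tau+1$. Since $\eta_v(u)=(1-\beta)/N+\beta\theta_{ut}/N_t$, each follower probability falls by a factor of at most $1+\tau/N_t$. The log-likelihood for this topic therefore falls by at most $\tau\mathcal E_t/N_t\le\sqrt{\lambda\tau\mathcal E_t}$.

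For each user, the rescaled interests sum to at most 1. So the new penalty is at most $\lambda K+\lambda\sum_{t\text{ not large}}N_t$. By optimality, the old penalty is at most
$$\lambda K+\sum_t\sqrt{\lambda\tau\mathcal E_t}\le\lambda K+\sqrt{\lambda\tau K\mathcal E}.$$
Dividing by $\lambda$ proves the claim. ∎
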